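\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{\scshape Exact and asymptotically efficient testing for publication bias with an unknown random-effects distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Egger's test and the score test under the Copas selection model are calibrated by large-sample or normal-theory approximations. We show that such approximations can be removed at no asymptotic cost. Our null hypothesis lets the true effects follow any distribution, independently of study design. The data are normal estimates with known, bounded variances, or $2\times2$ tables of bounded size. We construct a randomized permutation procedure whose p-value is exactly uniform in finite samples. For one outcome and a specified direction of selection, it attains, at every random-effects distribution, the largest local asymptotic power possible for an exact test. It is also consistent against every fixed selection mechanism that some exact test can detect. Against a given Copas mechanism, with random effects of finite variance, it is at least as efficient as the score test, and strictly more efficient unless the random effects are normal. In the normal case its grid version is asymptotically equivalent to the supremum score test. Exactness extends to multivariate meta-analysis with missing outcomes, where we prove optimality at nonsingular normal random effects. Finally, for log odds ratios with normal heterogeneity and unrestricted baseline risks, we show that no nontrivial exact test exists.
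\end{abstract}

\section{Introduction}

A meta-analysis can mislead if the chance of publication depends on what a study found. Systematic reviews therefore routinely test whether small studies report larger effects than large ones \citep{begg,egger}. Small and large studies have different sampling distributions even without selection, and the distribution of the true effects is unknown. These two facts make it hard to control the type I error.

Many corrections have been proposed. For binary outcomes they include the tests of \citet{harbord}, \citet{peters} and \citet{rucker}. \citet{lozada} corrected the regression test, and \citet{gjerdevik} recalibrated the rank test under a fixed-effect model; see \citet{sterne} for practical guidance. These methods rely on approximations or on a parametric model for the true effects. Permuting the estimates \citep{higgins} is not exact either, because estimates of unequal precision are not exchangeable.

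\citet{duan} approached the problem through power. They derived the score test under the selection model of \citet{copas}, maximized it over the parameters that disappear under the null hypothesis, and calibrated it by a bootstrap with normal random effects. They named heterogeneity and the choice of outcome measure as sources of false signals, and proposed multivariate meta-analysis for future work. Approximate multivariate tests are given by \citet{chong}. \citet{bai} note that corrections for publication bias can be sensitive to the normality of the random effects.

This leaves a basic question: how much power must be given up for a test whose level is correct for every number of studies and every random-effects distribution? There is reason to expect a large loss. \citet{faridani} shows that tests based only on the distribution of $t$-statistics have trivial local power when the support of the true effects contains an interval. Standard errors carry further information if they are independent of the true effects \citep{andrews}, but we know of no result on how much of it an exact test can use.

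In this paper we show that, under this independence, nothing need be given up asymptotically. We first degrade large studies until they are exchangeable with small ones, which gives exact permutation tests. We then recover the lost information by letting the test statistic from one group of studies drive the randomization in the next. For a single outcome we determine the local power bound for all exact tests at every random-effects distribution, and show that our test attains it. Among distributions with a given finite variance, the normal is the least favorable one for detecting Copas selection. For a given Copas direction, the exact test therefore matches the score test when the normal model is right and improves on it otherwise.

Several ingredients have precedents. Degrading an experiment by randomization goes back to \citet{blackwell}. Subsampling is used to justify permutation tests for microbiome data, at a cost in efficiency studied by \citet{jhong}. Carrying information in auxiliary randomness is the idea of bits-back coding \citep{hinton}. Finite-sample validity has been combined with asymptotic efficiency for a bounded mean \citep{romano,martinez,ming}. Our power bounds follow the projection method of semiparametric theory \citep{bkrw}, where the main task is to identify the tangent space. The comparison with the score test is an analogue of the theorem of \citet{chernoff}.

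Section 2 gives the model and the tests. Section 3 studies their power. Section 4 proves an impossibility result for odds ratios, and Section 5 discusses limitations. Proofs are in the appendices.

\section{Method}

\subsection{Model and null hypothesis}

Published study $i=1,\dots,n$ has a design $t_i$, an unobserved true effect $\theta_i$ and a report $X_i$. We consider two sampling models.

\emph{Normal model.} Here $\theta\in\mathbb R^q$. The design $t=(R,S)$ consists of the nonempty set $R$ of reported outcomes and their known covariance matrix $S$. The eigenvalues of $S$ lie in a fixed interval $[v_-,v_+]\subset(0,\infty)$. The report is $X=Y=\theta_R+\varepsilon$, with $\varepsilon\sim N(0,S)$ independent of $\theta$. In the univariate case $q=1$ we write $S=s^2$.

\emph{Binomial model.} Here $\theta=(\pi_0,\pi_1)\in[0,1]^2$, the design is $t=(N_0,N_1)\in\{1,\dots,N\}^2$, and $X$ consists of independent $\mathrm{Bin}(N_0,\pi_0)$ and $\mathrm{Bin}(N_1,\pi_1)$ counts. No effect measure is singled out.

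The hypothesis of no publication bias is
\begin{quote}
$H_0$: given the designs, the studies are independent, all $\theta_i$ have the same distribution $G$, and the reports follow the sampling model.
\end{quote}
The distribution $G$ is arbitrary, and selection on the design alone is allowed. A possibly randomized test is \emph{exact} if its rejection probability under $H_0$ equals $\alpha$ for every $G$ and all $t_1,\dots,t_n$.

For asymptotic statements the pairs $(X_i,t_i)$ are independent and identically distributed, and the published designs have an unknown law $Q$. We write $P$ for the null law of $(X,t)$ and $\|\cdot\|$ for the norm of $L^2(P)$. The standard normal density and distribution function are $\phi$ and $\Phi$, the $N(0,v)$ density is $\phi_v$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\subsection{Selection mechanisms}

A \emph{direction of selection} is a family $P_\rho$ with $P_0=P$ and design law $Q$, of one of the following two types.

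(W) \emph{Selection on the report.} Given $t$, the law of $X$ is reweighted in proportion to $1+\rho w(X,t)$, for a specified bounded function $w$ such as the indicator of significance. The score for $\rho$ at zero is $g=w-E(w\mid t)$.

(C) \emph{Selection on the sampling error,} in the normal model. The effect $\theta\sim G$ remains independent of $(\varepsilon,t)$. The law of $(\varepsilon,t)$ is differentiable in quadratic mean at $\rho=0$, with score $b(t)^\top S^{-1}\varepsilon$ for a specified bounded function $b$. The observed data then have score $g=E\{b(t)^\top S^{-1}\varepsilon\mid Y,t\}$ \citep[Lemma 25.34]{vdv}.

In the Copas model a study is published if $\gamma_0+\gamma_1/s+\delta>0$, where $(\varepsilon/s,\delta)$ is standard bivariate normal with correlation $\rho$. With $u=\gamma_0+\gamma_1/s$, this multiplies the density of $\varepsilon$ by $\Phi\{(u+\rho\varepsilon/s)/\sqrt{1-\rho^2}\}/\Phi(u)$. The model is thus of type (C), with
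\[
b_\gamma(s)=s\,\phi(u)/\Phi(u).
\]
For $\gamma_1\ge0$ this function is strictly increasing, since $\phi/\Phi$ is positive and decreasing. When $q>1$, both $w$ and $b$ may depend on $R$, so the two types also describe outcome reporting bias.

Let $\psi$ be bounded with $E(\psi\mid t)=0$, and with a bounded gradient in case (C). Using Gaussian integration by parts in the second case,
\begin{equation}\label{cross}
E(\psi g)=E(\psi w)\ \text{ for type (W)},\qquad E(\psi g)=E\{b(t)^\top\nabla_y\psi\}\ \text{ for type (C)}.
\end{equation}
These covariances can therefore be estimated without estimating $G$.

\subsection{Thinning and an exact rank test}

A report can be converted into a report from a less informative design without knowing $\theta$. In the normal model we drop outcomes and add independent normal noise. In the binomial model we subsample each arm without replacement. We call this \emph{thinning}, and write $t\succeq r$ if design $t$ can be thinned to design $r$ in this way.

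Suppose first that $t_1\succeq\dots\succeq t_n$. This can always be arranged for univariate normal estimates, and for trials with equal allocation. Start with the first report. At stage $j$, thin each of the $j-1$ current reports independently from $t_{j-1}$ to $t_j$, and add $X_j$ to the collection. Let $\kappa_j$ be the rank of $X_j$ in this collection according to any chosen effect estimate, with ties broken afresh at random.

\begin{theorem}\label{ranks}
If $t_1\succeq\dots\succeq t_n$, then under $H_0$, for every $G$, the ranks $\kappa_j$ are independent and uniform on $\{1,\dots,j\}$. In particular, $\sum_j(\kappa_j-1)$ has the null distribution of Kendall's count of concordant pairs.
\end{theorem}

This gives an exact counterpart of the test of \citet{begg}, with no tuning parameters. Thinning discards information, however, and we now show how to recover it.

\subsection{Recovering the information lost by thinning}\label{proc}

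From now on the designs need not be ordered. Let $\cR$ be the following finite set of reference designs, and let $J=|\cR|$. In the normal model, $\cR$ consists of the pairs $(R,v_+I)$ with $R\ne\emptyset$. In the binomial model, $\cR=\{0,\dots,N\}^2$.

Enumerate as $(r_k,A_k,e_k)$, $k\ge1$, with repetitions allowed, all triples of the following kind. The design $r$ belongs to $\cR$. The set $A$ belongs to a fixed countable algebra generating the Borel sets of designs. The function $e$ of a report with design $r$ is $\cos(\omega^\top x)$ or $\sin(\omega^\top x)$ with $\omega$ rational in the normal model, and the indicator of one table in the binomial model.

Put $D_k=\{t:t\succeq r_k\}$. For $t\in D_k$, let $\bar e_k(x,t)$ be the expected value of $e_k$ after the report $x$ is thinned to $r_k$. Under $H_0$, $E(\bar e_k\mid t)$ equals a constant $\mu_k$ on $D_k$. Define
\begin{equation}\label{psi}
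\psi_k(x,t)=1_{D_k}(t)\,\{1_{A_k}(t)-Q(A_k\mid D_k)\}\,\{\bar e_k(x,t)-\mu_k\},
\end{equation}
with $\psi_k=0$ if $Q(D_k)=0$. Let $\cN$ be the closed linear span of the $\psi_k$ in $L^2(P)$, and let $\tilde g$ be the projection of a score $g$ on $\cN$.

\emph{A permutation statistic.} Fix an integer $K\ge1$ and take a block of $\nu$ studies. Assign each study an independent uniform label $r\in\cR$. Let $I_r$ be the set of studies with label $r$ and $t_i\succeq r$, and thin their reports to design $r$, obtaining $\tilde X_i$. Define $L\in\mathbb R^K$ by
\begin{equation}\label{L}
L_k=J\nu^{-1/2}\sum_{i\in I_{r_k}}\{1_{A_k}(t_i)-\bar a_k\}\,e_k(\tilde X_i),
\end{equation}
where $\bar a_k$ is the average of $1_{A_k}(t_i)$ over $I_{r_k}$. Let $\Pi$ be the law of $L$ when the $\tilde X_i$ are permuted at random within each $I_r$. It has mean zero; denote its covariance matrix by $\Omega$. If $h=|I_{r_k}|\ge2$, the permutation variance formula gives $\Omega_{kk}\le J^2h^2/\{4\nu(h-1)\}$, and otherwise $L_k=0$. Hence
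\begin{equation}\label{trace}
\tr\Omega\le KJ^2.
\end{equation}

\emph{Quantile maps.} Call a law on $\mathbb R^K$ \emph{smooth} if it is the convolution of some law with $N(0,I)$. For smooth $F$, let $H_F(x)$ be the vector of successive conditional distribution functions $F(x_l\mid x_1,\dots,x_{l-1})$ \citep{rosenblatt}. The map $M[F,F']=H_{F'}^{-1}\circ H_F$ carries $F$ to another smooth law $F'$. In one dimension it matches quantiles.

The idea is as follows. The statistic $L$ is approximately a function of the data plus noise created by thinning. For exactness, this noise may be generated from any variable that has the right null law and is independent of the block. The exact statistic from the earlier blocks is such a variable. When it is used, the noise is replaced by the evidence already collected.

Specify $d$ directions with scores $g=(g_1,\dots,g_d)^\top$, for example a grid of values of $(\gamma_0,\gamma_1)$. Put $m=K^3$ and $\nu=\lfloor n/(m+2)\rfloor$, and form at random disjoint blocks $0,\dots,m+1$ of $\nu$ studies each. All auxiliary variables below are drawn afresh.

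\begin{enumerate}
\item In block $0$, estimate $\psi=(\psi_1,\dots,\psi_K)^\top$ by inserting sample averages for $Q(A_k\mid D_k)$ and $\mu_k$, with empty averages set to zero. Let $\hat\Sigma$ be the average of $\hat\psi\hat\psi^\top$, and let $\hat C$ be the sample version of $E(\psi g^\top)$ given by \eqref{cross}. Put
\[
\hat B=(\hat\Sigma+K^{-1}I)^{-1}\hat C,\qquad \Gamma_j=(KJ^2+2)I+j\hat\Sigma .
\]
\item For block $j=1,\dots,m$, with its own $L$, $\Pi$ and $\Omega$, consider the randomized statistic
\[
\xi_j=M\big[\Pi*N(0,\Gamma_j-I-\Omega),\,N(0,\Gamma_j-I)\big](L+Z)+Z',
\]
where $Z\sim N(0,\Gamma_j-I-\Omega)$ and $Z'\sim N(0,I)$. Let $\Lambda_j$ be the law of $\xi_j$ over the labels, the thinning, $Z$ and $Z'$, with the data held fixed. All these laws are smooth by \eqref{trace}, and none involves an unknown quantity.
\item Draw $W_0\sim N(0,\Gamma_0)$, and for $j=1,\dots,m$ set
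\[
W_j=M[N(0,\Gamma_{j-1}),\Lambda_j](W_{j-1}).
\]
\item With $Z''\sim N(0,K^{-1}I_d)$, put
\[
Z^*=m^{-1/2}\hat B^\top W_m+Z'',\qquad \hat V=m^{-1}\hat B^\top\Gamma_m\hat B+K^{-1}I_d .
\]
The \emph{grid test} uses $T^*=\max_l (Z_l^*)^2/\hat V_{ll}$. For $d=1$, the \emph{one-sided test} uses $Z^*/\hat V^{1/2}$. Let $p_1$ be the upper tail probability of the chosen statistic when $Z^*\sim N(0,\hat V)$.
\item In block $m+1$, let $p_2$ be the permutation p-value of $\max_{k\le K}|L_k|$, randomized at ties so as to be uniform. Report
\[
p=1-\max\big\{(1-p_1)^{(K+1)/K},\,(1-p_2)^{K+1}\big\},
\]
and reject if $p\le\alpha$.
\end{enumerate}
Step 5 spends a small share of the level on mechanisms that were not specified.

\begin{theorem}\label{exact}
In both sampling models, for every $K$, every $n\ge K^3+2$, all designs and every $G$, the p-value $p$ is exactly uniform on $(0,1)$ under $H_0$.
\end{theorem}

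\section{Power analysis}

Throughout this section $K=K_n$ is the slowly increasing sequence defined in Appendix B. It depends on the sampling model, the enumeration and the specified functions $w$ or $b$. It does not depend on $G$ or $Q$.

\subsection{Optimal local power}

\begin{theorem}\label{main}
(a) In both models, for every $G$ and $Q$, under $H_0$,
\[
Z^*=n^{-1/2}\sum_{i=1}^n\tilde g(X_i,t_i)+o_P(1),\qquad \hat V=E(\tilde g\tilde g^\top)+o_P(1),\qquad p=p_1+o_P(1).
\]
If $d=1$ and $\tilde g\ne0$, the power of the one-sided test at $\rho=\eta/\sqrt n$, $\eta>0$, tends to
\begin{equation}\label{bound}
\Phi(\eta\|\tilde g\|-z_\alpha).
\end{equation}

(b) In the univariate normal model and the binomial model, for every $G$ and $Q$, the upper limit of the power of any sequence of exact tests at $\rho=\eta/\sqrt n$ is at most \eqref{bound}.

(c) In each of the following cases, the same bound holds for all tests $\varphi_n$ that satisfy $\limsup_n\sup_{G'}E_{G',Q}\,\varphi_n\le\alpha$:
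\begin{itemize}
\item[(i)] the univariate normal model, if the support of $G$ has a finite accumulation point;
\item[(ii)] the binomial model, if no nonzero polynomial vanishes on the support of $G$;
\item[(iii)] the normal model with any $q$ and any pattern of missing outcomes, if $G$ is a nonsingular normal distribution.
\end{itemize}
\end{theorem}

Parts (a) and (b) require no density, moments or symmetry of $G$. Part (c) shows that, in the cases listed, settling for asymptotic validity gains no local power.

\subsection{Comparing the proposed test with existing methods under the Copas model}

Consider the univariate normal model. Let $\hat\tau^2\ge0$ be a consistent estimator of the variance of $G$. Put $\hat w_i=1/(\hat\tau^2+s_i^2)$, and let $\hat b_\gamma$ be the $\hat w$-weighted mean of the $b_\gamma(s_i)$. With the expected information in its denominator, the statistic of \citet{duan} is $T=\max_\gamma Z_n(\gamma)^2$, where
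\[
Z_n(\gamma)=\frac{\sum_i\hat w_i\{b_\gamma(s_i)-\hat b_\gamma\}Y_i}{[\sum_i\hat w_i\{b_\gamma(s_i)-\hat b_\gamma\}^2]^{1/2}} .
\]
For $\gamma_1=0$ we have $b_\gamma(s)\propto s$, and $Z_n(\gamma)$ is the random-effects form of Egger's statistic. Define
\[
\ell_\gamma=\frac{\{b_\gamma(s)-\bar b_\gamma\}(Y-\mu)}{\tau^2+s^2},\qquad
\bar b_\gamma=\frac{E\{b_\gamma(s)/(\tau^2+s^2)\}}{E\{1/(\tau^2+s^2)\}},
\]
where $\mu$ and $\tau^2$ are the mean and variance of $G$.

\begin{theorem}\label{compare}
Suppose that $\tau^2<\infty$, $Q$ is not a point mass and $\gamma_1\ge0$.

(a) Under the Copas model with parameters $\gamma$ and $\rho=\eta/\sqrt n$, the one-sided test based on $Z_n(\gamma)$ has limiting power $\Phi(\eta\|\ell_\gamma\|-z_\alpha)$. The Pitman efficiency of the proposed one-sided test relative to it satisfies
\[
\|\tilde g_\gamma\|^2/\|\ell_\gamma\|^2\ge1 .
\]
Equality holds if and only if $G$ is normal, possibly with $\tau=0$. The efficiency is unbounded on every total variation neighborhood of $G$.

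(b) If $G$ is normal and both tests use the same finite grid, then $T^*-T\to0$ in probability under $H_0$ and under all contiguous alternatives.
\end{theorem}

Since $\|\ell_\gamma\|$ depends on $G$ only through $\tau^2$, Copas selection is hardest to detect, for a given amount of heterogeneity, when that heterogeneity is normal.

\subsection{Power when the specified mechanism is wrong}

Now let the published pairs $(X,t)$ have any fixed law $P'$. Call $P'$ \emph{balanced} if, for each $k$, $E_{P'}(\bar e_k\mid t)$ is almost surely constant on $D_k$. Equivalently, the law of a report thinned to a reference design does not depend on its original design.

\begin{theorem}\label{fixed}
(a) In both models, if $P'$ is not balanced, then $p\to0$ in probability, whichever directions were specified.

(b) Suppose that $P'$ is balanced. In the binomial model, and in the univariate normal model if $Y$ has a density given $s$, every exact test rejects with probability $\alpha$ under $P'$, for every $n$.

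(c) For every $G$, a Copas model with $\rho\ne0$ and $\gamma_1\ge0$ is not balanced, provided that $Q$ is not a point mass.
\end{theorem}

Suppressing studies always leaves $Y$ with a density. For a single outcome, the proposed test is therefore consistent against every selection mechanism for which some exact test has power above its level.

\section{Odds ratios with unrestricted baseline risks}

In the binomial model, $H_0$ requires both risks to be unrelated to trial size. One might prefer to require this of the treatment effect only, and to give each trial a free baseline risk.

For the risk difference, exact tests remain available. Toss a fair coin, and record either whether a random treated patient had the event or whether a random control did not. The resulting bit has success probability $(1+\pi_1-\pi_0)/2$. If the risk differences are independent and identically distributed, so are the bits, and they can be permuted across trials.

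For the odds ratio there is no such device, even if the random-effects distribution is known. Consider the usual logistic model
\begin{equation}\label{logit}
\operatorname{logit}\pi_{0i}=a_i,\qquad \operatorname{logit}\pi_{1i}=a_i+\vartheta_i,\qquad \vartheta_i\sim N(\mu,\tau^2)\ \text{independently}.
\end{equation}

\begin{theorem}\label{odds}
Fix $\mu$ and $\tau>0$.

(a) Fix any trial sizes. If a test rejects with probability $\alpha$ under \eqref{logit} for all $a_1,\dots,a_n$ in an open interval, then it rejects with probability $\alpha$ at every data set.

(b) Let the $a_i$ be drawn, independently of the designs and the $\vartheta_i$, from a law $H$ whose support contains an interval. There is $\epsilon=\epsilon(N,H,\mu,\tau)>0$ with the following property. If the publication probabilities of the tables of each design $t$ are positive and differ by a factor of at most $1+\epsilon$, then the published tables follow \eqref{logit} exactly, without selection, for some baseline laws $H_t$.
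\end{theorem}

Thus no correction of a test for odds ratios can have exactly the nominal level when there is normal heterogeneity and baseline risks are free, unless it ignores the data. The constant $\epsilon$ may be very small, and the theorem does not rule out good approximate or conservative tests.

\section{Discussion}

When true effects are unrelated to study design, a test for publication bias needs neither normal random effects nor a large-sample calibration, and giving up both costs no local power. Three remarks delimit this conclusion.

First, $H_0$ excludes a real association between effect and study size. A rejection may be due to such an association, as with the tests of Section 3.2. The normal model also treats within-study variances as known.

Second, the level is exact but the optimality is asymptotic. The sequence $K_n$ is not explicit, and we have not studied finite-sample power by simulation. For a small meta-analysis with ordered designs, the rank test of Theorem \ref{ranks} is the natural procedure, although we do not claim that it is efficient.

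Third, the tests are randomized. For a deterministic version, fix $\epsilon\in(0,1)$ and reject when $\Pr\{p\le\alpha(1-\epsilon)\mid\text{data}\}\ge1-\epsilon$. By Markov's inequality its level is at most $\alpha$ in finite samples. When each $\tilde g_l\ne0$, Theorem \ref{main}(a) shows that $p$ is asymptotically a function of the data. The deterministic test then has the local power of the randomized test at level $\alpha(1-\epsilon)$.

Whether the bound \eqref{bound} holds for several outcomes at every $G$ remains open.

\appendix

\section{Proofs of Theorems \ref{ranks} and \ref{exact}}

\begin{proof}[Proof of Theorem \ref{ranks}]
At stage $j$ the $j$ current reports are independent, each with the null law for design $t_j$. By exchangeability, $\kappa_j$ is uniform and independent of their multiset $\mathcal C_j$. The later ranks are produced from these reports, later reports and fresh randomness by a rule that ignores labels. Their conditional law given $(\mathcal C_j,\kappa_j)$ therefore depends only on $\mathcal C_j$. So $\kappa_j$ is independent of $(\kappa_{j+1},\dots,\kappa_n)$ for each $j$. The sequential ranks of a uniform random permutation have the same joint law, and for them $\sum_j(\kappa_j-1)$ counts the concordant pairs.
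\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Condition on the designs, the division into blocks and the data of block $0$. Given the labels, the thinned reports are independent, and those in $I_r$ all have the null law for design $r$. Given also their multisets, $L$ has law $\Pi$. The first term of $\xi_j$ therefore has law $N(0,\Gamma_j-I)$, and $\xi_j\sim N(0,\Gamma_j)$.

Suppose that $W_{j-1}\sim N(0,\Gamma_{j-1})$. This variable is independent of block $j$. Given that block, $W_j$ thus has law $\Lambda_j$, the conditional law of $\xi_j$. Hence $W_j\sim N(0,\Gamma_j)$. By induction $Z^*\sim N(0,\hat V)$, and $p_1$ is uniform because $\hat V$ is positive definite. The p-value $p_2$ is uniform and independent of $p_1$. Therefore $\Pr(1-p\le x)=x^{K/(K+1)}x^{1/(K+1)}=x$.
\end{proof}

\section{Proof of Theorem \ref{main}(a)}

We use two properties of $M$. First, translating $F'$ by $u$ adds $u$ to $M[F,F']$, and $M[F,F]$ is the identity. Second, $M[F_0*N(0,I),F_0'*N(0,I)](x)$ is jointly continuous in $(F_0,F_0',x)$, for weak convergence of the laws. Indeed, the $l$th conditional distribution function of $F_0*N(0,I)$ is
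\[
\frac{\int\Phi(x_l-y_l)\prod_{i<l}\phi(x_i-y_i)\,dF_0(y)}{\int\prod_{i<l}\phi(x_i-y_i)\,dF_0(y)} .
\]
This is jointly continuous and increases strictly from $0$ to $1$ in $x_l$, so its inverse in $x_l$ is jointly continuous too.

Write $\Sigma=E(\psi\psi^\top)$, $B=(\Sigma+K^{-1}I)^{-1}E(\psi g^\top)$ and $U_j=\nu^{-1/2}\sum_{i\in\text{block }j}\psi(X_i,t_i)$. We use $|\cdot|$ for Euclidean and Frobenius norms.

\begin{lemma}\label{uniform}
For fixed $K$, as $n\to\infty$ under $H_0$,
\[
\Delta_{n,K}=\Big|W_m-W_0-\sum_{j=1}^mU_j\Big|+|\hat\Sigma-\Sigma|+|\hat B-B|\longrightarrow0
\]
in probability, uniformly in $(G,Q)$.
\end{lemma}

\begin{proof}
All summands in Step 1 are bounded uniformly in $(G,Q)$. If $h$ studies of block $0$ have designs in $D_k$, the two averages in $\hat\psi_k$ have root mean square error at most $h^{-1/2}$, and they affect a fraction $h/\nu$ of the summands. So $\hat\Sigma$ and $\hat C$, and hence $\hat B$, are uniformly consistent.

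For a study $i$ of block $j$ put
\[
\psi^*_{ik}=J\,1\{i\in I_{r_k}\}\{1_{A_k}(t_i)-Q(A_k\mid D_k)\}\{e_k(\tilde X_i)-\mu_k\}.
\]
The vectors $\psi_i^*$ are bounded, independent and identically distributed, and $E(\psi_i^*\mid X_i,t_i)=\psi(X_i,t_i)$. Up to sign, $L_k-\nu^{-1/2}\sum_i\psi^*_{ik}$ equals $J\nu^{-1/2}|I_{r_k}|$ times a product of two centered averages over $I_{r_k}$. By the Cauchy--Schwarz inequality its mean absolute value is at most $J\nu^{-1/2}$.

To prove uniformity it suffices to consider a sequence $(G_n,Q_n)$ along which $\Sigma\to\Sigma_\infty$ and $\Cov(\psi^*_i)\to\Omega_\infty$. Then $\Gamma_j\to\Gamma_j^\infty=(KJ^2+2)I+j\Sigma_\infty$ in probability.

If $r_k=r_l$ and $h=|I_{r_k}|\ge2$, then $\Omega_{kl}$ is $J^2(h-1)/\nu$ times the product of the sample covariances of $(1_{A_k},1_{A_l})$ and of $(e_k,e_l)$ in $I_{r_k}$. Within $I_{r_k}$ the design and the thinned report are independent. The law of large numbers therefore gives $\Omega_{kl}-\Cov(\psi^*_{ik},\psi^*_{il})\to0$; if $Q_n(D_k)\to0$, both terms tend to zero. For $r_k\ne r_l$ both terms vanish. Thus $\Omega\to\Omega_\infty$ in probability.

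We use the following theorem of \citet{bolthausen}. Let $(a_{il})$ be an $h\times h$ array with zero row and column sums, let $\pi$ be a uniform permutation, and let $\sigma^2>0$ be the variance of $\sum_ia_{i\pi(i)}$. The Kolmogorov distance of this sum from $N(0,\sigma^2)$ is at most $C\sum|a_{il}|^3/(h\sigma^3)$, with $C$ universal. Under $\Pi$, a linear combination of the $L_k$ is a sum of at most $J$ independent statistics of this form, with $h\le\nu$ and entries $O(\nu^{-1/2})$. Along subsequences, each is asymptotically normal or has vanishing variance. So $\Pi\to N(0,\Omega_\infty)$ weakly in probability.

The two laws in the definition of $\xi_j$ thus have the same limit, and continuity of $M$ gives $\xi_j=L+Z+Z'+o_P(1)$. Write $Z=(\Gamma_j-I-\Omega)^{1/2}Z_0$ with $Z_0$ standard normal and independent of everything else. Then
\[
\xi_j-Z'-U_j=\nu^{-1/2}\sum_i\{\psi_i^*-\psi(X_i,t_i)\}+(\Gamma_j^\infty-I-\Omega_\infty)^{1/2}Z_0+o_P(1).
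\]
Given the data, the summands are independent, bounded and centered. Their average conditional covariance tends in probability to $\Omega_\infty-\Sigma_\infty$. By the Lindeberg theorem, the conditional law of $\xi_j-Z'-U_j$ tends weakly in probability to
\[
N(0,\Gamma_j^\infty-I-\Sigma_\infty)=N(0,\Gamma_{j-1}^\infty-I).
\]
Thus $\Lambda_j$, translated by $-U_j$, has the same limit as $N(0,\Gamma_{j-1})$. Since $W_{j-1}$ is tight, the two properties of $M$ give $W_j=W_{j-1}+U_j+o_P(1)$. Sum over the fixed number $m$ of blocks.
\end{proof}

Choose increasing integers $n_K\ge K^6+2$ such that $\Pr(\Delta_{n,K}>K^{-3})\le1/K$ for all $n\ge n_K$ and all $(G,Q)$. Let $K_n$ be the largest $K$ with $n_K\le n$, or $1$ if there is none. Then $K_n\to\infty$, $m\nu/n\to1$ and $K_n^2/\nu\to0$.

Fix $(G,Q)$. The $l$th column of $B$ minimizes $\|\tilde g_l-\beta^\top\psi\|^2+|\beta|^2/K$. Comparison with $\beta=0$ gives $|B|^2=O(K)$. Comparison with any fixed finite combination of the $\psi_k$ gives $B^\top\psi\to\tilde g$ in $L^2(P)$.

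We have $\tr\hat\Sigma\le4K$ and $\tr\Sigma\le4K$, so $m^{-1/2}|W_m|=O_P(K^{1/2})$. Also
\[
E|m^{-1/2}B^\top W_0|^2=(KJ^2+2)|B|^2/m=O(1/K).
\]
With probability tending to one, $\Delta_{n,K}\le K^{-3}$. It follows that
\[
Z^*=m^{-1/2}\sum_{j=1}^mB^\top U_j+o_P(1),\qquad \hat V=B^\top\Sigma B+o_P(1).
\]
The summands are independent and centered, so the first two assertions follow from $B^\top\psi\to\tilde g$ and $m\nu/n\to1$. The third holds because $(1-p_2)^{K+1}\to0$ in probability. Finally $E(\tilde gg)=\|\tilde g\|^2$ when $d=1$, and Le Cam's third lemma gives \eqref{bound}. \qed

\section{Proof of Theorem \ref{fixed}}

(a) The sets $A$ form a generating algebra. If $P'$ is not balanced, there is therefore a $k$ with
\[
E_{P'}\big[1_{D_k}\{1_{A_k}-Q(A_k\mid D_k)\}\bar e_k\big]\ne0 .
\]
In block $m+1$, $L_k/\sqrt\nu$ tends to this number in probability. Chebyshev's inequality under $\Pi$ and \eqref{trace} give $p_2\le KJ^2/L_k^2=O_P(K/\nu)$. Hence $p\le(K+1)p_2=O_P(K^2/\nu)\to0$.

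(b) Fix the designs, outside a null set. In the binomial model, let $\bar e_{ab}$ be the probability that all patients have events after thinning to $(a,b)$. Then $E(\bar e_{ab}\mid\theta,t)=\pi_0^a\pi_1^b$. For $(a,b)\preceq t$ these functions are proportional to products of falling factorials, so they form a basis of the functions of a table of design $t$. Under any balanced law, the rejection probability is therefore one and the same polynomial in the numbers $E(\bar e_{ab}\mid t)$, $(a,b)\ne(0,0)$. By exactness the polynomial equals $\alpha$ on the set of moment vectors of distributions $G$. That set is convex and lies in no hyperplane, so it has interior points. The polynomial is thus constant.

In the normal model let $v=\min_is_i^2$, and let $F$ be the law of $Y$ at that design. By characteristic functions, balance implies that $Y_i$ has law $F*N(0,s_i^2-v)$. Let $\bar\varphi(x_1,\dots,x_n)$ be the rejection probability when the $x$'s are put in random order and independent $N(0,s_i^2-v)$ noise is added in position $i$. This function is bounded and symmetric, and the power is $\int\bar\varphi\,dF^n$.

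Exactness says that $\int(\bar\varphi*\phi_v^{\otimes n}-\alpha)\,dG^n=0$ for all $G$. Take $G=\sum_ic_i\delta_{\theta_i}$. By homogeneity the identity holds for all $c_i>0$, and its coefficient of $c_1\cdots c_n$ shows that $\bar\varphi*\phi_v^{\otimes n}\equiv\alpha$. The normal location family is complete, so $\bar\varphi=\alpha$ almost everywhere. Since $F$ has a density, the power is $\alpha$.

(c) The characteristic function of a report thinned to variance $v_+$ is that of $G$ multiplied by $E(e^{i\omega\varepsilon}\mid s)e^{-\omega^2(v_+-s^2)/2}$. The characteristic function of $G$ is nonzero near zero, so under balance the second factor does not depend on $s$ there. Its derivative at zero is $iE(\varepsilon\mid s)=i\rho b_\gamma(s)$, which is not almost surely constant. \qed

\section{Proof of Theorem \ref{main}(b) and (c)}

Let $\cM=\{u\in L^2(P):E(u\mid t)=0,\ u\perp\cN\}$, so that $g-\tilde g\in\cM$. By \eqref{psi}, a function $u\in L^2(P)$ with $E(u\mid t)=0$ belongs to $\cM$ if and only if
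\begin{equation}\label{M}
E(u\bar e_k\mid t)\ \text{is almost surely constant on }D_k\text{, for every }k.
\end{equation}
A \emph{nuisance score} is a function $E\{h(\theta)\mid X,t\}$ with $h$ bounded and $\int h\,dG=0$. Nuisance scores satisfy \eqref{M}.

\begin{lemma}\label{dense}
In the univariate normal model and the binomial model, the bounded elements of $\cM$ are dense in $\cM$ for every $G$. In cases (i)--(iii) of Theorem \ref{main}(c), the nuisance scores are dense in $\cM$.
\end{lemma}

Assume the lemma for the moment. For bounded $u\in\cM$ and large $n$, let $P_n'=(1+\eta u/\sqrt n)P$. By local asymptotic normality, the log likelihood ratio of $P_{\eta/\sqrt n}^n$ to $(P'_n)^n$ tends under the latter to $N(-\sigma^2/2,\sigma^2)$, where $\sigma=\eta\|g-u\|$. By the Neyman--Pearson lemma, tests with asymptotic level $\alpha$ under $P_n'$ have limiting power at most $\Phi(\sigma-z_\alpha)$.

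By \eqref{M} the law $P_n'$ is balanced, so Theorem \ref{fixed}(b) shows that exact tests have level $\alpha$ under it. If $u$ is a nuisance score, then $P_n'$ is the null law with random-effects distribution $(1+\eta h/\sqrt n)G$, so the tests of part (c) have asymptotic level $\alpha$ under it. Letting $u\to g-\tilde g$ proves (b) and (c).

\begin{proof}[Proof of Lemma \ref{dense}]
Let $u\in\cM$.

\emph{Binomial model.} All functions are bounded. By \eqref{M}, $E(u\bar e_{ab}\mid t)$ equals a constant $c_{ab}$ for almost all $t\succeq(a,b)$, and $c_{00}=0$. Put $c_{ab}=0$ if such designs have probability zero. In case (ii) the monomials have a nonsingular Gram matrix under $G$. So some polynomial $h$ has $\int h\,\pi_0^a\pi_1^b\,dG=c_{ab}$ for all $a,b\le N$. Given $t$, the function $u-E\{h(\theta)\mid X,t\}$ is orthogonal to the basis $\bar e_{ab}$, and is therefore zero.

\emph{Case (iii).} Let $G=N(\mu,\Psi)$. Define the entire function
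\[
F_t(\omega)=E\big[u\exp\{\omega^\top(Y-\mu_R)-\tfrac12\omega^\top(\Psi_{RR}+S)\omega\}\mid t\big].
\]
Apply \eqref{M} at imaginary $\omega$. It shows that the Taylor coefficient of a monomial $\omega^a$ is a constant $c_a$ for almost all designs that report the outcomes appearing in that monomial. Put $c_a=0$ if such designs have probability zero.

The exponential is the generating function of the Hermite polynomials. The projection $u_j$ of $u(\cdot,t)$ on polynomials of degree at most $j$ therefore has as its transform the Taylor polynomial of $F_t$ of degree $j$. For the same reason there is a polynomial $h_j$ with
\[
E\big[h_j(\theta)\exp\{\omega^\top(\theta-\mu)-\tfrac12\omega^\top\Psi\omega\}\big]=\sum_{|a|\le j}c_a\omega^a .
\]
Then $E\{h_j(\theta)\mid Y,t\}$ has the same transform as $u_j$, and so equals it. By dominated convergence $u_j\to u$ in $L^2(P)$. Each $h_j$ has mean $c_0=0$ and can be approximated in $L^2(G)$ by bounded centered functions.

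\emph{Univariate normal model.} Index designs by $v=s^2$, and let $v_0>0$ be the smallest point of their support. In this part $r\ge0$ denotes $v-v_0$. Put $f_r=G*\phi_{v_0+r}$ and $\|U\|_r^2=\int U^2/f_r$. By the conditional Jensen inequality,
\begin{equation}\label{contract}
\|U*\phi_{r'-r}\|_{r'}\le\|U\|_r\qquad(r<r').
\end{equation}
Represent $Y$ as $Y_0$ plus independent $N(0,r)$ noise, where $Y_0\mid\theta\sim N(\theta,v_0)$. Call a function \emph{regular} if it equals $E\{k(Y_0)\mid Y,s\}$ for some $k\in L^2(f_0)$.

\emph{Step 1: $u$ is a limit of regular functions.} Let $U_r=u(\cdot,v_0+r)f_r$. By \eqref{M}, there is a set of values of $r$ of full probability on which $\|U_r\|_r<\infty$ and $e^{r\omega^2/2}\int e^{i\omega y}U_r(y)\,dy$ does not depend on $r$. This holds for rational $\omega$, and then for all $\omega$ by continuity. On that set,
\begin{equation}\label{heat}
U_{r'}=U_r*\phi_{r'-r}\qquad(r<r').
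\end{equation}
If $r=0$ has positive probability, then $u$ is regular, with $k=U_0/f_0$. Otherwise \eqref{heat} defines $U_r$ for all $r>0$ as a smooth solution of $\partial_rU=\frac12\partial_y^2U$. Its norm is finite for each $r>0$ but may diverge as $r\downarrow0$. We regularize it by a time shift combined with Gaussian damping.

We first bound the derivatives of $f_r$. Let $0\le r\le1$ and $v=v_0+r$. Since $G$ charges some bounded set, Jensen's inequality gives
\[
\exp\Big[\frac{E\{(y-\theta)^2\mid Y=y\}}{2v}\Big]\le E\big\{e^{(y-\theta)^2/2v}\mid Y=y\big\}=\frac1{\sqrt{2\pi v}\,f_r(y)}\le e^{C(1+y^2)} .
\]
Here and below, constants depend only on $G$ and $v_0$. We have $\partial_y\log f_r=E(\theta-y\mid Y=y)/v$ and $\partial_r\log f_r\le E\{(y-\theta)^2\mid Y=y\}/(2v^2)$. Hence
\begin{equation}\label{deriv}
|\partial_y\log f_r(y)|\le C(1+|y|),\qquad \partial_r\log f_r(y)\le C(1+y^2).
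\end{equation}

Fix $c\in(0,1/4]$, to be chosen below. For $\delta\in(0,1]$ and $r\ge0$ put
\[
\chi=1+\delta(r+c\delta),\qquad r^*=\frac{r+c\delta}{\chi},\qquad
U_r^\delta(y)=\chi^{-1/2}e^{-\delta y^2/(2\chi)}\,U_{r^*}(y/\chi).
\]
This is an Appell transformation \citep{widder}. Differentiation, using $d\chi/dr=\delta$ and $dr^*/dr=\chi^{-2}$, shows that $U^\delta$ solves the same heat equation. It is bounded and continuous on $r\ge0$, because $r^*$ stays away from zero. By uniqueness of bounded solutions, $U_r^\delta=U_0^\delta*\phi_r$.

Let $0\le r\le c$. Then $r(r+c\delta)\le c$, which gives $r\le r^*\le r+c\delta$. Also $0\le\chi-1\le2c\delta$. By \eqref{deriv},
\[
\log\{f_{r^*}(x)/f_r(\chi x)\}\le C'c\delta(1+x^2),
\]
with $C'$ independent of $c$ and $\delta$. Choose $c\le1/C'$. The substitution $y=\chi x$ then yields
\[
\|U_r^\delta\|_r^2=\int\frac{U_{r^*}(x)^2}{f_{r^*}(x)}\cdot\frac{e^{-\delta\chi x^2}f_{r^*}(x)}{f_r(\chi x)}\,dx\le e^\delta\|U_{r^*}\|_{r^*}^2 .
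\]
At $r=0$ the right side is finite, so $u^\delta=U_r^\delta/f_r$ is regular. For $0<r\le c$ the right side is at most $e^\delta\|U_r\|_r^2$, by \eqref{contract}.

As $\delta\to0$, $U_r^\delta\to U_r$ pointwise for $r>0$. Pointwise convergence and the norm bound together imply $\|U_r^\delta-U_r\|_r\to0$ for $0<r\le c$. This difference is at most $3\|U_r\|_r$. For $r>c$, \eqref{contract} bounds the difference by its value at $c$. Dominated convergence over the designs gives $u^\delta\to u$ in $L^2(P)$.

\emph{Step 2: approximating regular functions.} The map $k\mapsto E\{k(Y_0)\mid Y,s\}$ is a contraction from $L^2(f_0)$ to $L^2(P)$ that preserves means. It sends bounded centered functions to bounded functions satisfying \eqref{M}. Since $Eu=0$, the approximants of Step 1 can be centered. This proves the first assertion of the lemma.

For case (i) it remains to show that the functions $E\{h(\theta)\mid Y_0\}$, with $h$ bounded, are dense in $L^2(f_0)$. If $k$ is orthogonal to all of them, then $k*\phi_{v_0}=0$ holds $G$-almost everywhere. We have $\int k(y)^2\phi_{v_0}(y-\theta)\,dy<\infty$ for some $\theta$, so $k*\phi_{v_0}$ is entire by the Cauchy--Schwarz inequality. It vanishes on the support of $G$, and therefore identically. Completeness of the normal location family gives $k=0$.
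\end{proof}

\section{Proof of Theorem \ref{compare}}

Drop the subscript $\gamma$ and put $a(s)=\{b(s)-\bar b\}/(\tau^2+s^2)$, so that $\ell=a(s)(Y-\mu)$. The function $a$ has mean zero. It is not almost surely zero, because $b$ is strictly increasing.

The numerator of $Z_n$ is unchanged when $Y_i$ is replaced by $Y_i-\mu$. For a bounded function $c$, the process $x\mapsto n^{-1/2}\sum_ic(s_i)(Y_i-\mu)/(x+s_i^2)$, $x\ge0$, has a derivative with uniformly bounded second moment. It is therefore stochastically equicontinuous on bounded intervals. Since $\hat\tau^2\to\tau^2$ and $\hat b\to\bar b$,
\begin{equation}\label{Zn}
Z_n=n^{-1/2}\sum_i\ell(Y_i,s_i)/\|\ell\|+o_P(1).
\end{equation}
We have $E\{(Y-\mu)g\mid s\}=b(s)$, so $E(\ell g)=E(ab)=\|\ell\|^2$. Le Cam's third lemma gives the stated power.

Approximating $a$ by centered simple functions shows that $\cN$ contains $a(s)(\bar e-E\bar e)$ for $\bar e=e^{-\omega^2(v_+-s^2)/2}\sin(\omega Y)$ and rational $\omega$. Dividing by $\omega$ and letting $\omega\to0$ gives $\ell\in\cN$, by dominated convergence. Hence $E(\ell\tilde g)=\|\ell\|^2$, and
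\[
\|\tilde g\|^2=\|\ell\|^2+\|\tilde g-\ell\|^2 .
\]
This proves the inequality, with equality if and only if $g-\ell\in\cM$.

Let $\zeta(\omega)=Ee^{i\omega(\theta-\mu)}$. Gaussian integration by parts and the identity $b=\bar b+a(\tau^2+s^2)$ give
\begin{align*}
e^{\omega^2s^2/2}E\{(g-\ell)e^{i\omega(Y-\mu)}\mid s\}
&=i\omega b(s)\zeta(\omega)+ia(s)\{\zeta'(\omega)-\omega s^2\zeta(\omega)\}\\
&=i\omega\bar b\,\zeta(\omega)+ia(s)\{\zeta'(\omega)+\tau^2\omega\zeta(\omega)\}.
\end{align*}
Since $a$ is not constant, \eqref{M} holds for $g-\ell$ if and only if $\zeta'+\tau^2\omega\zeta\equiv0$. This means that $G=N(\mu,\tau^2)$. In that case $\tilde g=\ell$ at every grid point, and (b) follows from \eqref{Zn}, Theorem \ref{main}(a) and contiguity.

Finally, since $\tilde g\ne0$, we can choose $k$ with $E(b\,\partial_y\psi_k)\ne0$. Replace $G$ by $(1-\epsilon)G+\epsilon\delta_{1/\epsilon}$ and let $\epsilon\to0$. The variance diverges, so $\|\ell\|\to0$. On the other hand $|\psi_k|\le2$ and \eqref{cross} give $\|\tilde g\|\ge|E(b\,\partial_y\psi_k)|/2$, which has a positive limit. \qed

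\section{Proof of Theorem \ref{odds}}

Let $F(x)=1/(1+e^{-x})$ and $M_j(a)=\int F(x)^j\phi_{\tau^2}(x-a-\mu)\,dx$. For a given design, the table probabilities $P(x\mid a,t)$ are an invertible linear transformation of the functions $F(a)^lM_j(a)$, $l\le N_0$, $j\le N_1$. We show that these functions are linearly independent on every interval.

Each $M_j$ is entire. The function $F$ has period $2\pi i$, and its only pole in the strip $-2\pi\le\operatorname{Im}z\le0$ is a simple one at $-i\pi$. Moving the line of integration across this strip gives
\[
M_j(a+2\pi i)-M_j(a)=2\pi i\operatorname*{Res}_{z=-i\pi}F(z)^j\phi_{\tau^2}(z-a-\mu)=R_j(a)\,\phi_{\tau^2}(a+\mu+i\pi).
\]
Here $R_0=0$, and for $j\ge1$ the function $R_j$ is a polynomial of degree exactly $j-1$.

Suppose that $\sum_jq_j(F(a))M_j(a)=0$ on an interval, for polynomials $q_j$. The identity extends to the complex plane. Subtracting it from its translate by $2\pi i$ gives $\sum_{j\ge1}q_j(F(a))R_j(a)=0$. By periodicity, $\sum_{j\ge1}q_j(F(a))R_j(a+2\pi ik)=0$ for every real $a$ and integer $k$. The polynomial $\sum_{j\ge1}q_j(F(a))R_j(\cdot)$ thus has infinitely many zeros. The $R_j$ have distinct degrees, so $q_j=0$ for $j\ge1$, and then $q_0=0$. This proves linear independence.

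(a) The products $\prod_iP(x_i\mid a_i,t_i)$ are linearly independent functions of $(a_1,\dots,a_n)$. Hence $\sum_x\{\varphi(x)-\alpha\}\prod_iP(x_i\mid a_i,t_i)\equiv0$ forces $\varphi\equiv\alpha$.

(b) For each $t$, the functions $P(x\mid\cdot,t)$ have a nonsingular Gram matrix under $H$. Let $d_t(x)$ be the change in the probability of table $x$ caused by selection. Then $|d_t(x)|\le\epsilon$ and $\sum_xd_t(x)=0$. Some linear combination $h_t$ of these functions satisfies $\int P(x\mid a,t)h_t(a)\,dH(a)=d_t(x)$ for all $x$. It obeys $\sup|h_t|\le C\epsilon$, with one constant $C$ for the finitely many designs. Summing over $x$ gives $\int h_t\,dH=0$. For $\epsilon\le1/C$, take $H_t=(1+h_t)H$. \qed

\begin{thebibliography}{99}\small

\bibitem[Andrews and Kasy(2019)]{andrews} Andrews, I. and M. Kasy (2019). Identification of and correction for publication bias. \emph{American Economic Review} 109, 2766--2794.

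\bibitem[Bai et al.(2020)]{bai} Bai, R., L. Lin, M. R. Boland, and Y. Chen (2020). A robust Bayesian Copas selection model for quantifying and correcting publication bias. arXiv:2005.02930.

\bibitem[Begg and Mazumdar(1994)]{begg} Begg, C. B. and M. Mazumdar (1994). Operating characteristics of a rank correlation test for publication bias. \emph{Biometrics} 50, 1088--1101.

\bibitem[Bickel et al.(1993)]{bkrw} Bickel, P. J., C. A. J. Klaassen, Y. Ritov, and J. A. Wellner (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

\bibitem[Blackwell(1953)]{blackwell} Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

\bibitem[Bolthausen(1984)]{bolthausen} Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 66, 379--386.

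\bibitem[Chernoff and Savage(1958)]{chernoff} Chernoff, H. and I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Annals of Mathematical Statistics} 29, 972--994.

\bibitem[Copas and Lozada(2007)]{lozada} Copas, J. and C. Lozada (2007). Asymptotic approximations for the radial plot in meta analysis, and a bias correction to the Egger test. CRiSM Paper 07-1, University of Warwick.

\bibitem[Copas and Shi(2000)]{copas} Copas, J. and J. Q. Shi (2000). Meta-analysis, funnel plots and sensitivity analysis. \emph{Biostatistics} 1, 247--262.

\bibitem[Duan et al.(2020)]{duan} Duan, R., J. Piao, A. Marks-Anglin, J. Tong, L. Lin, H. Chu, J. Ning, and Y. Chen (2020). Testing for publication bias in meta-analysis under Copas selection model. arXiv:2007.00836.

\bibitem[Egger et al.(1997)]{egger} Egger, M., G. Davey Smith, M. Schneider, and C. Minder (1997). Bias in meta-analysis detected by a simple, graphical test. \emph{BMJ} 315, 629--634.

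\bibitem[Faridani(2026)]{faridani} Faridani, S. (2026). When is p-hacking detectable? arXiv:2506.20035, version of November 2026.

\bibitem[Gjerdevik and Heuch(2014)]{gjerdevik} Gjerdevik, M. and I. Heuch (2014). Improving the error rates of the Begg and Mazumdar test for publication bias in fixed effects meta-analysis. \emph{BMC Medical Research Methodology} 14, 109.

\bibitem[Harbord et al.(2006)]{harbord} Harbord, R. M., M. Egger, and J. A. C. Sterne (2006). A modified test for small-study effects in meta-analyses of controlled trials with binary endpoints. \emph{Statistics in Medicine} 25, 3443--3457.

\bibitem[Higgins and Thompson(2004)]{higgins} Higgins, J. P. T. and S. G. Thompson (2004). Controlling the risk of spurious findings from meta-regression. \emph{Statistics in Medicine} 23, 1663--1682.

\bibitem[Hinton and van Camp(1993)]{hinton} Hinton, G. E. and D. van Camp (1993). Keeping the neural networks simple by minimizing the description length of the weights. \emph{Proceedings of COLT}, 5--13.

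\bibitem[Hong et al.(2018)]{chong} Hong, C., et al. (2018). Testing small study effects in multivariate meta-analysis. arXiv:1805.09876.

\bibitem[Hong et al.(2022)]{jhong} Hong, J., U. Karaoz, P. de Valpine, and W. Fithian (2022). To rarefy or not to rarefy: robustness and efficiency trade-offs of rarefying microbiome data. \emph{Bioinformatics} 38, 2389--2396.

\bibitem[Martinez-Taboada and Ramdas(2026)]{martinez} Martinez-Taboada, D. and A. Ramdas (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

\bibitem[Ming et al.(2026)]{ming} Ming, J., A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

\bibitem[Peters et al.(2006)]{peters} Peters, J. L., A. J. Sutton, D. R. Jones, K. R. Abrams, and L. Rushton (2006). Comparison of two methods to detect publication bias in meta-analysis. \emph{JAMA} 295, 676--680.

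\bibitem[Romano and Wolf(2000)]{romano} Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics} 28, 756--778.

\bibitem[Rosenblatt(1952)]{rosenblatt} Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics} 23, 470--472.

\bibitem[R\"ucker et al.(2008)]{rucker} R\"ucker, G., G. Schwarzer, and J. Carpenter (2008). Arcsine test for publication bias in meta-analyses with binary outcomes. \emph{Statistics in Medicine} 27, 746--763.

\bibitem[Sterne et al.(2011)]{sterne} Sterne, J. A. C., et al. (2011). Recommendations for examining and interpreting funnel plot asymmetry in meta-analyses of randomised controlled trials. \emph{BMJ} 343, d4002.

\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Widder(1975)]{widder} Widder, D. V. (1975). \emph{The Heat Equation}. Academic Press.

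\end{thebibliography}
\end{document}
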